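\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\check{\mathbb{E}}}
\newcommand{\Vc}{\check{\mathbb{V}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Error Bounds for Derivative-Free Estimation\\ of the Score Vector and Observed Information Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doucet, Jacob and Rubenthaler \cite{DJR} showed that the mean and covariance of an artificial posterior, built from a normal prior of scale $\tau$, give the score vector and observed information matrix up to an error $\mathcal O(\tau^2)$. In dimension $d$, the error in a single component can be of order $d\tau^2$. We move the center of the prior at random and obtain, for every $p$, estimators based on posterior moments whose error is $\mathcal O(\tau^p)$ at each parameter value. When the parameter value is drawn from the normalized likelihood, their error in every direction obeys a non-asymptotic bound with constants independent of $d$. Neither concavity nor sparsity is assumed. Given unbiased likelihood estimates, a Monte Carlo version recovers all entries of the score to accuracy $\eps$ from $d+\eps^{-4}$ evaluations, and all entries of the observed information from $d\eps^{-2}+\eps^{-6}$ evaluations, up to logarithmic factors. The same holds at a small normal perturbation of any given point. We prove that these counts are optimal up to logarithms, whereas at a fixed point every method needs order $d\eps^{-4}$ and $d^2\eps^{-6}$ evaluations.
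\end{abstract}

\section{Introduction}

Let $\cL:\R^d\to(0,\infty)$ be the likelihood function of a statistical model and let $\ell=\log\cL$. We wish to compute the score vector $\nabla\ell(\ts)$ and the observed information matrix $-\nabla^2\ell(\ts)$ at a parameter value $\ts$. These quantities drive optimization algorithms and Markov chain Monte Carlo proposals, and they provide standard errors. In many latent variable models the hidden process can only be simulated, so that noisy evaluations of $\cL$ are available but no derivative is.

Ionides et al.\ \cite{IBK,IBAK} proposed to read the score off the mean of an artificial posterior. Write $\Ec_y$ and $\Vc_y$ for the mean and covariance under the posterior obtained from $\cL$ and the prior $\Theta\sim\cN(y,\tau^2I)$. The shift estimators are
\begin{equation}\label{eq:S}
S^{(1)}_\tau(y)=\tau^{-2}\,\Ec_y[\Theta-y],\qquad S^{(2)}_\tau(y)=\tau^{-4}\big(\Vc_y[\Theta]-\tau^2I\big).
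\end{equation}
The second is due to Doucet, Jacob and Rubenthaler. Their main result \cite[Theorem 1]{DJR} states that, if $\ell$ has six continuous derivatives and satisfies an integrability condition, then for fixed $d$ and $k=1,2$,\footnote{The coefficient printed in \cite{DJR} for $k=2$ has two further terms, which appear to be a slip. They depend on $\ts$ in the normal example of that paper, where $S^{(2)}_\tau$ does not. We make no use of this coefficient.}
\begin{equation}\label{eq:DJR}
S^{(k)}_\tau(\ts)=\nabla^k\ell(\ts)+\frac{\tau^2}{2}\nabla^k\big(\Delta\ell+|\nabla\ell|^2\big)(\ts)+\mathcal O(\tau^4).
\end{equation}
As noted in \cite[Section 3.4]{DJR}, each component of the bias is a sum of $d$ terms. These terms need not cancel. If $\ell(\theta)=\theta_1|\theta|^2$ near $\ts=0$, the first component of the score has leading bias $(d+2)\tau^2$, although the third derivative has operator norm $6$.

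Nguyen and Ionides \cite{NI} developed these estimators into a second-order smoothing algorithm. The dependence on $d$ has mostly been studied for finite difference (FD) type estimators. That literature contains Hessian estimators based on Stein's identity \cite{BG}, refined and sharp bias bounds \cite{FW,Yu}, higher-order kernels \cite{ACPT}, and minimax lower bounds for estimation and optimization \cite{LLZ,Zhang}. Its bias bounds concern a fixed evaluation point. For a general Hessian, the estimators of \cite{FW,Yu} use at least of order $d^2$ evaluations to make their error bounds small. We show that much of this cost disappears when the evaluation point is random, as it is within a sampler or after a small perturbation.

We make three contributions. First, in Section \ref{sec:exact} we introduce recentered shift estimators of every order $p$ and bound their error with dimension-free constants (Theorem \ref{thm:main}). They are consistent as $\tau\to0$, however fast $d$ grows. Second, we show that the original estimators are consistent at a random point when $\tau^2\sqrt d\to0$, and that they can fail when $\tau^2\sqrt d\to\infty$ (Theorem \ref{thm:orig} and Example \ref{ex:shell}). Third, in Section \ref{sec:mc} we determine, up to logarithmic factors, how many noisy likelihood evaluations are needed to estimate all entries to accuracy $\eps$ (Theorems \ref{thm:mc} and \ref{thm:lower}):
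\begin{center}
\begin{tabular}{lcc}
\hline
 & fixed $\ts$ & random $\ts$\\ \hline
score (bounded Hessian) & $d\,\eps^{-4}$ & $d+\eps^{-4}$\\
observed information (bounded and Lipschitz Hessian) & $d^2\eps^{-6}$ & $d\,\eps^{-2}+\eps^{-6}$\\ \hline
\end{tabular}
\end{center}
The first column follows from standard arguments and is included for comparison. The second is, to our knowledge, new. Section \ref{sec:ssm} describes the application to state-space models.

Several ingredients come from earlier work. Our random center is the auxiliary variable of \cite{TP} and of the proximal sampler \cite{LST}. Fitting a score through integration by parts is score matching \cite{Hyv}. Our importance sampler uses the observation of Fan, Yuan and Chen \cite{FYC} that such posteriors remain close to a normal distribution for $\tau^2$ up to about $d^{-1/2}$. Lee, Sidford and Vempala \cite{LSV} randomized the evaluation point in order to apply finite differences to non-smooth convex functions. Component-wise bias bounds that are nearly free of $d$ were obtained for the unadjusted Langevin algorithm, under sparsity assumptions, in \cite{CCNW}.

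The appendix contains the proofs.

\section{Recentered estimators of the score vector and observed information matrix}\label{sec:exact}

\subsection{Notation}

We take the prior covariance to be $\tau^2I$, since the case $\tau^2\Sigma$ follows by a linear change of parameter. The artificial posterior with center $y$ is $\mu_y(d\theta)\propto\cL(\theta)\cN(\theta;y,\tau^2I)d\theta$. When $\cL$ is integrable we write $\pi=\cL/\int\cL$.

For a vector, matrix or tensor $A$, we denote by $|A|$ the Euclidean norm of its entries, by $|A|_\infty$ its largest absolute entry, and by $|A|_\op$ its norm as a multilinear form. A tensor of order $p$ satisfies $|A|\le d^{(p-1)/2}|A|_\op$. Partial and directional derivatives are written $\nabla_i$ and $\nabla_v$. We set $\|X\|_s=(\E|X|^s)^{1/s}$ for a random variable and $\|f\|_{s,\nu}=(\int|f|^sd\nu)^{1/s}$ for a function. The vector $Z\sim\cN(0,I)$ is independent of $\ts$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

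\subsection{Stein's lemma and projected derivatives of the log-likelihood}

Fix $y$, $\tau$ and an integer $p\ge1$. Let $\cP_p$ be the space of polynomials on $\R^d$ of degree less than $p$. For a polynomial $q$, put $D_iq=\tau^{-2}(\theta_i-y_i)q-\nabla_iq$. Define $G_i,H_{ij}\in\cP_p$ by requiring that, for all $q\in\cP_p$,
\begin{align}
\Ec_y[q\,G_i]&=\Ec_y[D_iq],\label{eq:G}\\
\Ec_y[q\,H_{ij}]&=\Ec_y\big[D_iD_jq-D_i(qG_j)-D_j(qG_i)+qG_iG_j\big].\label{eq:H}
\end{align}
These linear systems are non-singular and involve only posterior moments of order at most $3p$. Let $\Pi f$ be the element of $\cP_p$ such that $\Ec_y[q\,\Pi f]=\Ec_y[qf]$ for all $q\in\cP_p$. On $L^2(\mu_y)$ this is the orthogonal projection onto $\cP_p$. We apply it entry by entry.

\begin{lem}\label{lem:stein}
Suppose that $\ell\in C^2$, and that the product of $(1+|\nabla\ell|^2+|\nabla^2\ell|)\cL$ with any polynomial is integrable under $\cN(y,\tau^2I)$. Then
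\[
G=\Pi\nabla\ell,\qquad H=\Pi\big(\nabla^2\ell+rr^T\big),\qquad\text{where } r=\nabla\ell-G.
\]
\end{lem}

For $p=1$, the polynomials $G$ and $H$ are the constants in Eq.~\eqref{eq:S}, and we recover the identities of \cite{DJR}:
\begin{equation}\label{eq:p1}
S^{(1)}_\tau(y)=\Ec_y[\nabla\ell],\qquad S^{(2)}_\tau(y)=\Ec_y[\nabla^2\ell]+\Vc_y[\nabla\ell].
\end{equation}

\subsection{Posterior approximation when the prior concentrates}

We assume throughout that $\ell\in C^2(\R^d)$. Each result uses some of the following conditions.
\begin{itemize}
\item \textbf{A1}. For some $\tau_0>0$, the function $(1+|\nabla\ell|^2+|\nabla^2\ell|)\cL$ is integrable under $\cN(\ts,\tau_0^2I)$.
\item \textbf{A2}. The same function is Lebesgue integrable, and $\nabla^2\ell\preceq\beta I$ on $\R^d$ for some $\beta\ge0$.
\item \textbf{A3}. We have $|\nabla^2\ell|_\op\le\beta$ on $\R^d$.
\item \textbf{A4}. We have $|\nabla^2\ell(\theta)-\nabla^2\ell(\theta')|_\op\le\rho|\theta-\theta'|$ for all $\theta,\theta'$.
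\end{itemize}
Condition \textbf{A1} is the integrability condition of \cite[Theorem 1]{DJR}.

\begin{lem}\label{lem:proj}
Suppose that $\nabla^2\ell\preceq\beta I$ and $\beta\tau^2\le1/2$. For every $y$ and every $f\in C^p(\R^d)$, each of the following bounds holds when its right side is finite:
\[
\|f-\Pi f\|_{2,\mu_y}\le(\sqrt2\,\tau)^p\|\nabla^pf\|_{2,\mu_y},\qquad
\|f-\Pi f\|_{4,\mu_y}\le(C\tau)^p\|\nabla^pf\|_{4,\mu_y}.
\]
\end{lem}

\subsection{Recentered estimators using posterior moments}

Lemma \ref{lem:proj} controls the error at points that are typical of the posterior. In high dimension the center of the prior is not such a point, because the posterior mass lies at a distance at least of order $\tau\sqrt d$ from it. We therefore move the center away from $\ts$. The \emph{recentered shift estimators} are
\[
R^{(1)}_{\tau,p}=G(\ts),\qquad R^{(2)}_{\tau,p}=H(\ts),\qquad\text{computed with } y=\ts+\tau Z.
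\]
For instance,
\[
R^{(k)}_{\tau,1}=S^{(k)}_\tau(\ts+\tau Z),\qquad
R^{(1)}_{\tau,2}=\tau^{-2}(\ts-y)-\Vc_y[\Theta]^{-1}\big(\ts-\Ec_y[\Theta]\big).
\]

\begin{thm}\label{thm:main}
Let $p\ge1$.

\textup{(i)} Fix $\ts$, the value of $Z$, and $k\in\{1,2\}$. If \textbf{A1} holds and $\ell$ is $C^{p+k}$ near $\ts$, then
\[
R^{(k)}_{\tau,p}=\nabla^k\ell(\ts)+\mathcal O(\tau^p)\qquad\text{as }\tau\to0.
\]

\textup{(ii)} Assume \textbf{A2} and $\beta\tau^2\le1/2$, and let $\ts\sim\pi$. For $\ell\in C^{p+1}$ and $\ell\in C^{p+2}$ respectively, and for all unit vectors $u,v$,
\begin{align}
\big\|v^T\big(R^{(1)}_{\tau,p}-\nabla\ell(\ts)\big)\big\|_2&\le(\sqrt2\,\tau)^p\,\|\nabla^p\nabla_v\ell\|_{2,\pi},\label{eq:main1}\\
\big\|u^T\big(R^{(2)}_{\tau,p}-\nabla^2\ell(\ts)\big)v\big\|_2&\le(\sqrt2\,\tau)^p\,\|\nabla^p\nabla_u\nabla_v\ell\|_{2,\pi}
+(C\tau)^{2p}\,\|\nabla^p\nabla_u\ell\|_{4,\pi}\|\nabla^p\nabla_v\ell\|_{4,\pi}.\label{eq:main2}
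\end{align}

\textup{(iii)} Assume \textbf{A3}, $\beta\tau^2\le1/2$ and $\int\cL<\infty$, and let $\ts\sim\pi$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, the second under \textbf{A4}:
\begin{align*}
\big|R^{(1)}_{\tau,1}-\nabla\ell(\ts)\big|_\infty&\le2\beta\tau\sqrt{\log(2d/\delta)},\\
\big|R^{(2)}_{\tau,1}-\nabla^2\ell(\ts)\big|_\infty&\le2\rho\tau\sqrt{\log(2d^2/\delta)}+2\beta^2\tau^2.
\end{align*}
\end{thm}

Section \ref{app:main} contains the proof. Under the hypotheses of \cite[Theorem 1]{DJR}, part (i) with $p=4$ removes the $\tau^2$ term of Eq.~\eqref{eq:DJR} using a single posterior. This order can also be reached by extrapolating over several priors, as in \cite[Lemma 5]{DJR}. The main gain lies in parts (ii) and (iii).

For $p=2$, the score estimator uses only the posterior mean and covariance. Compared with Eq.~\eqref{eq:DJR}, the bound \eqref{eq:main1} replaces the trace of $\nabla^2\nabla_v\ell$ by its Frobenius norm, has no term in $\nabla\ell$, and has no remainder. More generally, suppose that the derivatives of $\ell$ of orders $2$ to $p+2$ have bounded operator norms. The bound \eqref{eq:main1} and the first term of \eqref{eq:main2} are then at most of order $\tau(\tau\sqrt d)^{p-1}$, and the last term is at most of the order of its square. For $p=1$ the dimension disappears altogether.

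\begin{rem}
If $\ts$ has a density at most $B\pi$, the right sides in (ii) are multiplied by $\sqrt B$, and (iii) holds with $\delta/B$ in place of $\delta$ inside the logarithms. A genuine smooth prior can be absorbed into $\cL$, and its known derivatives subtracted afterwards. The theorem then applies at the states of a stationary Markov chain Monte Carlo sampler. It also applies at the true parameter, when that parameter is drawn from the prior and the data from the model.
\end{rem}

\begin{example}
If $\ell$ is a polynomial of degree at most $p$, Lemma \ref{lem:stein} shows that both estimators are exact. Thus $p=2$ is exact for a normal location model at every $\tau$, whereas the estimators in Eq.~\eqref{eq:S} are biased. For $p=1$ and $\ell=-\beta|\theta|^2/2$, the left side of Eq.~\eqref{eq:main1} equals $\beta\tau/\sqrt{1+\beta\tau^2}$ and the right side equals $\sqrt2\beta\tau$.
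\end{example}

\subsection{Effect of the dimension on the original estimators}

The original estimators also benefit from a random evaluation point, whose law need not be known.

\begin{thm}\label{thm:orig}
Assume \textbf{A3} and $\beta\tau^2\le1/2$. Let $\nu$ be a positive $C^2$ probability density with $\nabla^2\log\nu\succeq-\kappa I$, and put $\Gamma=\sqrt{\kappa d}+\sqrt{2\beta d}+2\|\nabla\ell\|_{2,\nu}$. For all unit vectors $u,v$,
\[
\|v^T(S^{(1)}_\tau-\nabla\ell)\|_{2,\nu}\le\beta(\tau+\tau^2\Gamma).
\]
If \textbf{A4} also holds, then
\[
\|v^T(S^{(1)}_\tau-\nabla\ell)\|_{2,\nu}\le\tau^2\Big(\frac{\rho\sqrt d}{2}+\beta\Gamma\Big),\qquad
\|u^T(S^{(2)}_\tau-\nabla^2\ell)v\|_{2,\nu}\le\rho(\tau+\tau^2\Gamma)+2\beta^2\tau^2.
\]
For $\nu=\pi$ one can take $\kappa=\beta$, and then $\Gamma\le5\sqrt{\beta d}$.
\end{thm}

The bias $d\tau^2$ of the score thus drops to $\sqrt d\,\tau^2$. The next example shows that the original estimators cannot go beyond the scale $\tau\asymp d^{-1/4}$.

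\begin{example}\label{ex:shell}
Let $\psi$ be a smooth function with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$. For $d\ge9$, put
\[
\ell(\theta)=-|\theta|^2/2+\sin(\theta_1)\,\psi(|\theta|-\sqrt d).
\]
Then \textbf{A3}--\textbf{A4} hold with universal constants. Let $\tau\to0$ and $\tau^2\sqrt d\to\infty$. On a set whose $\pi$-probability stays bounded away from zero, the first entries of $S^{(1)}_\tau(\ts)$ and $S^{(2)}_\tau(\ts)$ both eventually have error greater than $1/3$; see Section \ref{app:orig}. By Theorem \ref{thm:main}, each entry of $S^{(k)}_\tau(\ts+\tau Z)$ has root mean squared error at most $C\tau$.
\end{example}

\section{Monte Carlo recentered estimators}\label{sec:mc}

\subsection{Description of the estimators}

We now approximate the estimators with $p=1$ from noisy likelihood evaluations, under the following conditions.
\begin{itemize}
\item \textbf{B1}. An evaluation at $\theta$ returns a fresh independent variable $\widehat\cL(\theta)\ge0$ with $\E[\widehat\cL(\theta)]=\cL(\theta)$ and $\mathbb V[\widehat\cL(\theta)/\cL(\theta)]\le\upsilon$.
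\item \textbf{B2}. One of two cases holds. In case (P), $\cL$ is integrable and $\ts\sim\pi$. In case (G), $\ts\sim\cN(\theta_0,\sigma^2I)$, where $\theta_0\in\R^d$ and $\sigma\ge\tau$ are arbitrary and known.
\end{itemize}
Importance sampling from the prior degenerates when $\tau|\nabla\ell|$ is large, so we first compute a rough gradient. Fix $\delta\in(0,1/2]$ and $n\ge1$. Let $\lambda=\log(2d/\delta)$, and let $K$ be the smallest odd integer that is at least $32\lambda$.

\begin{enumerate}
\item \emph{Center.} In case (P), set $Y=\ts+\tau Z$. In case (G), set $Y=\theta_0+a(\ts-\theta_0)+\tau\sqrt a\,Z$ with $a=1-\tau^2/\sigma^2$.

\item \emph{Pilot gradient.} Draw a uniformly distributed orthonormal basis $U_1,\dots,U_d$, as in \cite{FW}, and let $h=\tau\sqrt d$. At each point $Y\pm hU_j$, let $\widetilde\ell$ be the logarithm of the median of $K$ averages, each of $\lceil16(1+\upsilon)\rceil$ evaluations. Set
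\[
b=\sum_{j=1}^d\frac{\widetilde\ell(Y+hU_j)-\widetilde\ell(Y-hU_j)}{2h}\,U_j.
\]

\item \emph{Importance sampling.} Let $m=Y+\tau^2b$ in case (P) and $m=Y$ in case (G), and put $y=m-\tau^2b$. Draw $\lceil(1+\upsilon)n\rceil$ independent points $\theta^i\sim\cN(m,\tau^2I)$, with weights proportional to $\widehat\cL(\theta^i)\exp(-b^T(\theta^i-m))$. Substitute their weighted mean and covariance into Eq.~\eqref{eq:S}.

\item \emph{Median.} Run step 3 independently $K$ times. Return the entrywise medians $\widehat R^{(1)}$ and $\widehat R^{(2)}$.
\end{enumerate}
A logarithm or ratio that is undefined is set to zero. The total number of evaluations is $N\le C(1+\upsilon)\lambda(d+n)$.

\subsection{Error and number of evaluations}

\begin{thm}\label{thm:mc}
Assume \textbf{A3} and \textbf{B1}--\textbf{B2}, and also \textbf{A4} for the statements about $\widehat R^{(2)}$. If $13\beta\tau^2\sqrt{d\lambda}\le1$ and $n\ge C$, then with probability at least $1-\delta$,
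\begin{align*}
|\widehat R^{(1)}-\nabla\ell(\ts)|_\infty&\le C\Big(\beta\tau\sqrt\lambda+\frac1{\tau\sqrt n}\Big),\\
|\widehat R^{(2)}-\nabla^2\ell(\ts)|_\infty&\le C\Big(\rho\tau\sqrt\lambda+\beta^2\tau^2+\frac1{\tau^2\sqrt n}\Big).
\end{align*}
In particular, let $\beta=\rho=1$ and $\eps\le1$, and choose $\tau^2=c\min\{\eps^2/\lambda,(d\lambda)^{-1/2}\}$ and $n=C\eps^{-2}\tau^{-2k}$. Then $|\widehat R^{(k)}-\nabla^k\ell(\ts)|_\infty\le\eps$ with probability at least $1-\delta$, using
\[
N\le C(1+\upsilon)\lambda\big(d+\lambda\eps^{-4}\big)\quad(k=1),\qquad
N\le C(1+\upsilon)\lambda^2\big(d\eps^{-2}+\lambda\eps^{-6}\big)\quad(k=2).
\]
\end{thm}

The normalization $\beta=\rho=1$ can always be arranged by rescaling $\theta$. With this choice of $\tau$, case (G) allows any $\sigma\ge d^{-1/4}$, so the perturbation required in each coordinate vanishes as $d$ grows. For fixed $\eps$, all $d^2$ entries of the observed information are estimated from a number of evaluations that is nearly linear in $d$.

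\subsection{Comparison with finite difference type estimators and lower bounds}

Let $\mathcal C_1$ be the class of integrable likelihoods satisfying \textbf{A3} with $\beta=1$. Let $\mathcal C_2$ be the subclass that also satisfies \textbf{A4} with $\rho=1$. Take $\log\widehat\cL(\theta)\sim\cN(\ell(\theta)-1/2,1)$, so that \textbf{B1} holds with $\upsilon=e-1$.

\begin{thm}\label{thm:lower}
Let $k\in\{1,2\}$ and $\eps\le c$. Consider a randomized procedure that is given $\ts$ and makes at most $N$ adaptively chosen evaluations. Suppose that, for every $\cL\in\mathcal C_k$, its output $\widehat R$ satisfies $|\widehat R-\nabla^k\ell(\ts)|_\infty\le\eps$ with probability at least $0.9$.

\textup{(i)} If $\ts=0$, then $N\ge c\,d^k\eps^{-2k-2}$.

\textup{(ii)} If $\ts\sim\pi$, or if $\ts\sim\cN(0,I)$, then $N\ge c(d+\eps^{-4})$ for $k=1$ and $N\ge c(d\eps^{-2}+\eps^{-6})$ for $k=2$.
\end{thm}

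Component-wise FD estimators, with step of order $\eps$ and about $\eps^{-2k-2}$ evaluations per entry, attain (i) up to a logarithmic factor. By (i), no guarantee valid at every fixed point can match Theorem \ref{thm:mc}, whatever the estimator. By (ii), Theorem \ref{thm:mc} is optimal up to powers of $\log(2d)$ when $\upsilon$ and $\delta$ are constant.

\section{Monte Carlo recentered estimators for state-space models}\label{sec:ssm}

Consider a state-space model with $T$ observations, whose transitions can be simulated and whose observation density can be evaluated. The bootstrap particle filter gives a non-negative unbiased estimate of $\cL(\theta)$. Suppose that it has enough particles for \textbf{B1} to hold with $\upsilon=1$. Order $T$ particles suffice when the mixing conditions of \cite{CDG} hold uniformly in $\theta$.

Suppose also that \textbf{A3}--\textbf{A4} hold with $\beta,\rho\le AT$ for some $A\ge1$. In the parameter $\sqrt{AT}\,\theta$, they hold with $\beta=\rho=1$. Under \textbf{B2} in this parameter, Theorem \ref{thm:mc} gives every entry of $-T^{-1}\nabla^2\ell(\ts)$ to within $A\eps$, with probability at least $1-\delta$. It uses at most $C\lambda^2(d\eps^{-2}+\lambda\eps^{-6})$ runs of the filter, a number that does not depend on $T$.

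\section{Discussion}

The dimension enters the bias of the shift estimators because the evaluation point is atypical of the artificial posterior. Recentering the prior makes it an exact posterior draw. This gives dimension-free bounds of every order, and reduces the cost of the observed information from quadratic to nearly linear in $d$.

These gains concern individual entries and directions, and we claim none in the operator or Frobenius norm. They require a random evaluation point, which Theorem \ref{thm:lower} shows to be unavoidable for the evaluation counts. They also use global curvature bounds, whereas \cite{DJR} and Theorem \ref{thm:main}(i) need no such bound. We have not optimized the constants or logarithmic factors in Theorem \ref{thm:mc}, and we have not analyzed Monte Carlo versions with $p\ge2$.

\appendix

\section{Proofs for the exact estimators}

\subsection{Inequalities for strongly log-concave distributions}

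Let $\mu$ be a probability measure with density $e^{-V}$, where $\nabla^2V\succeq s^{-1}I$. We use four published facts.
\begin{itemize}
\item[(F1)] A locally Lipschitz $f$ with $\nabla f\in L^2(\mu)$ lies in $L^2(\mu)$ and has variance at most $s\|\nabla f\|_{2,\mu}^2$ \cite{BGL}.
\item[(F2)] If $f$ is $\Lambda$-Lipschitz, then $\mu(|f-\mu f|>\Lambda x)\le2e^{-x^2/(2s)}$ for $x>0$ \cite{BGL}.
\item[(F3)] If $f$ is $\Lambda$-Lipschitz and $\gamma$ is a non-degenerate normal distribution, then
\[
|\gamma f-\mu f|\le\Lambda s\,\|\nabla\log(d\gamma/d\mu)\|_{2,\gamma}.
\]
This combines the transport and logarithmic Sobolev inequalities \cite{OV}.
\item[(F4)] Every $q\in\cP_p$ satisfies $\|q\|_{4,\mu}\le C^p\|q\|_{2,\mu}$ \cite{CW}.
\end{itemize}
If $\nabla^2\ell\preceq\beta I$ and $\beta\tau^2\le1/2$, they apply to $\mu_y$ with $s=2\tau^2$. Under \textbf{A3}, the function $\nabla_v\ell$ is $\beta$-Lipschitz for each unit vector $v$, so (F1) gives
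\begin{equation}\label{eq:cov}
\big|\Vc_y[\nabla\ell]\big|_\op\le2\beta^2\tau^2.
\end{equation}

\subsection{Projected derivatives (Lemmas \ref{lem:stein} and \ref{lem:proj})}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Let $\phi$ be the prior density, so that $\nabla_i(q\phi)=-(D_iq)\phi$. For any polynomial $q$, the functions $q\phi\cL$ and $q\phi\nabla_j\cL$ are $C^1$ and integrable, and their partial derivatives are integrable. These derivatives therefore integrate to zero. Since $\nabla_i\cL=\cL\nabla_i\ell$ and $\nabla^2_{ij}\cL=\cL(\nabla^2_{ij}\ell+\nabla_i\ell\nabla_j\ell)$, we obtain
\[
\Ec_y[D_iq]=\Ec_y[q\nabla_i\ell],\qquad \Ec_y[D_iD_jq]=\Ec_y\big[q(\nabla^2_{ij}\ell+\nabla_i\ell\,\nabla_j\ell)\big].
\]
The first identity gives $G=\Pi\nabla\ell$. Applying it also to $qG_j$ and $qG_i$ shows that the right side of Eq.~\eqref{eq:H} equals $\Ec_y[q(\nabla^2_{ij}\ell+r_ir_j)]$.
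\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
All norms are taken under $\mu_y$, and $s=2\tau^2$. By (F1), the derivatives of $f$ of order less than $p$ are square integrable. Choose $q\in\cP_p$ such that $\Ec_y[\nabla^j(f-q)]=0$ for $0\le j<p$. This is done by fixing the coefficients of $q$ in decreasing order of degree.

If $F$ is a centered tensor-valued function, summing (F1) over its entries gives $\|F\|_2^2\le s\|\nabla F\|_2^2$. Applying this to $F=\nabla^j(f-q)$ for $j=0,\dots,p-1$ yields
\[
\|f-\Pi f\|_2\le\|f-q\|_2\le s^{p/2}\|\nabla^pf\|_2.
\]

For the second bound, let $g=\min(|F|,M)$ with $M>0$, so that $|\nabla g|\le|\nabla F|$ almost everywhere. By (F1) applied to $g^2$ and the Cauchy--Schwarz inequality,
\[
\|g\|_4^4\le4s\|g\|_4^2\|\nabla F\|_4^2+\|g\|_4^2\|F\|_2^2\le5s\|g\|_4^2\|\nabla F\|_4^2.
\]
Letting $M\to\infty$ gives $\|F\|_4\le\sqrt{5s}\,\|\nabla F\|_4$, and hence $\|f-q\|_4\le(5s)^{p/2}\|\nabla^pf\|_4$. Finally, $f-\Pi f=(f-q)-\Pi(f-q)$, and (F4) gives $\|\Pi(f-q)\|_4\le C^p\|f-q\|_2\le C^p\|f-q\|_4$.
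\end{proof}

\subsection{Error of the recentered estimators (Theorem \ref{thm:main})}\label{app:main}

\begin{proof}[Proof of part (i)]
In this proof the constants may depend on $\ell$, $d$, $p$, $\ts$ and $Z$. Put $\xi=(\theta-\ts)/\tau$. Under $\mu_y$, the density of $\xi$ is proportional to $\cL(\ts+\tau\xi)\cN(\xi;Z,I)$.

Fix a small closed ball around $\ts$ on which $\ell$ is $C^{p+k}$. For small $\tau$, every $\theta$ outside this ball satisfies $|\theta-y|\ge|\theta-\ts|/2$. For each $j$ there is therefore $a>0$ such that, for small $\tau$ and all such $\theta$,
\begin{equation}\label{eq:tail}
(1+|\xi|)^j\,\cN(\theta;y,\tau^2I)\le e^{-a/\tau^2}\,\cN(\theta;\ts,\tau_0^2I).
\end{equation}
Together with \textbf{A1}, this shows that Lemma \ref{lem:stein} applies. With dominated convergence inside the ball, it also shows that all moments of $\xi$ converge to those of $\cN(Z,I)$. The Gram matrix of the monomials in $\xi$ of degree less than $p$ thus has a bounded inverse. It follows that, for any $f$, the coefficients of $\Pi f$ in these monomials are at most a constant times $\Ec_y[|f|(1+|\xi|)^p]$.

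Let $Q_1$ be the Taylor polynomial of $\nabla\ell$ at $\ts$ of degree $p-1$. Using Taylor's theorem inside the ball, and Eq.~\eqref{eq:tail} with \textbf{A1} outside it, we get for every $j$
\[
\Ec_y\big[|\nabla\ell-Q_1|^2(1+|\xi|)^j\big]=\mathcal O(\tau^{2p}).
\]
Hence the coefficients of $G-Q_1=\Pi(\nabla\ell-Q_1)$ are $\mathcal O(\tau^p)$. The constant coefficient is $G(\ts)-\nabla\ell(\ts)$, which settles the case $k=1$.

For $k=2$, the bound $|r|^2\le2|\nabla\ell-Q_1|^2+2|G-Q_1|^2$ shows that the coefficients of $\Pi(rr^T)$ are $\mathcal O(\tau^{2p})$. If $Q_2$ is the Taylor polynomial of $\nabla^2\ell$ of degree $p-1$, the same splitting gives $\Ec_y[|\nabla^2\ell-Q_2|(1+|\xi|)^p]=\mathcal O(\tau^p)$. We conclude by evaluating $H-Q_2=\Pi(\nabla^2\ell-Q_2)+\Pi(rr^T)$ at $\xi=0$.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
Lemma \ref{lem:stein} applies for every $y$. Under \textbf{A2}, this is because a polynomial times a normal density is bounded. Under \textbf{A3}, it is because $\mu_y$ has normal tails and $\nabla\ell$ grows at most linearly.

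Let $Y=\ts+\tau Z$. The pair $(\ts,Y)$ has density $\pi(\theta)\cN(\theta;y,\tau^2I)$, so the conditional law of $\ts$ given $Y$ is $\mu_Y$. For any non-negative measurable $\Phi$, we thus have
\begin{equation}\label{eq:tower}
\E[\Phi(\ts,Y)]=\E\int\Phi(\theta,Y)\,\mu_Y(d\theta).
\end{equation}
Raise the two bounds of Lemma \ref{lem:proj} to the powers $2$ and $4$, average over $y=Y$, and use Eq.~\eqref{eq:tower} on both sides. This gives
\begin{equation}\label{eq:avg}
\|(f-\Pi f)(\ts)\|_2\le(\sqrt2\,\tau)^p\|\nabla^pf\|_{2,\pi},\qquad
\|(f-\Pi f)(\ts)\|_4\le(C\tau)^p\|\nabla^pf\|_{4,\pi}.
\end{equation}
The choice $f=\nabla_v\ell$ proves Eq.~\eqref{eq:main1}. Next, by Lemma \ref{lem:stein},
\[
u^T(H-\nabla^2\ell)v=\big(\Pi\nabla_u\nabla_v\ell-\nabla_u\nabla_v\ell\big)+\Pi\big((u^Tr)(v^Tr)\big).
\]
The first term is controlled by the first bound in Eq.~\eqref{eq:avg}. Since $\Pi$ is a contraction of $L^2(\mu_y)$, Eq.~\eqref{eq:tower} shows that the second term, evaluated at $\ts$, has $L^2$ norm at most $\|u^Tr(\ts)\|_4\|v^Tr(\ts)\|_4$. The second bound in Eq.~\eqref{eq:avg} then proves Eq.~\eqref{eq:main2}.

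For (iii), condition on $Y$ and apply (F2) to the $d$ functions $\nabla_i\ell$, which are $\beta$-Lipschitz, and to the $d^2$ functions $\nabla^2_{ij}\ell$, which are $\rho$-Lipschitz. A union bound, together with Eqs.~\eqref{eq:p1} and \eqref{eq:cov}, gives the result.
\end{proof}

\subsection{Error of the original estimators (Theorem \ref{thm:orig} and Example \ref{ex:shell})}\label{app:orig}

\begin{proof}[Proof of Theorem \ref{thm:orig}]
Write $w=\log\nu$. For a smooth compactly supported vector field $a$, two integrations by parts give the Bochner-type identity
\[
\int(\operatorname{div}a+a^T\nabla w)^2d\nu=\int\Big(\sum_{i,j}\nabla_ia_j\nabla_ja_i-a^T\nabla^2w\,a\Big)d\nu.
\]
Consequently,
\begin{equation}\label{eq:boch}
\|\operatorname{div}a+a^T\nabla w\|_{2,\nu}^2\le\|\nabla a\|_{2,\nu}^2+\kappa\|a\|_{2,\nu}^2.
\end{equation}
By smooth cutoffs and Fatou's lemma, this extends to smooth fields for which $a$ and $\nabla a$ are bounded. Taking constant fields gives $\|\nabla w\|_{2,\nu}^2\le\kappa d$. In particular, $\Gamma\le(3+\sqrt2)\sqrt{\beta d}$ when $\nu=\pi$.

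Let $f$ be $\Lambda$-Lipschitz and put $P_tf(x)=\E f(x+\sqrt tZ)$. Then $|\nabla P_tf|\le\Lambda$. Since $\nabla^2_{ij}P_tf(x)=t^{-1/2}\E[\nabla_if(x+\sqrt tZ)Z_j]$, Bessel's inequality gives $|\nabla^2P_tf|\le\Lambda/\sqrt t$. Eq.~\eqref{eq:boch} with $a=\nabla P_tf$ and the triangle inequality yield
\[
\|\Delta P_tf\|_{2,\nu}\le\sup|\nabla^2P_tf|+2\Lambda\sqrt{\kappa d}.
\]
Next, (F3) with $\gamma=\cN(x,\tau^2I)$ gives
\[
|\Ec_x[f]-P_{\tau^2}f(x)|\le2\Lambda\tau^2\|\nabla\ell\|_{2,\gamma}\le2\Lambda\tau^2\big(|\nabla\ell(x)|+\beta\tau\sqrt d\big).
\]
We have $P_{\tau^2}f-f=\frac12\int_0^{\tau^2}\Delta P_tf\,dt$ and $2\beta\tau\le\sqrt{2\beta}$. Therefore
\[
\Big(\int\big(\Ec_x[f]-f(x)\big)^2\nu(dx)\Big)^{1/2}\le\frac12\int_0^{\tau^2}\sup|\nabla^2P_tf|\,dt+\Lambda\tau^2\Gamma.
\]
The first term on the right is at most $\Lambda\tau$. If $\nabla f$ is $\rho$-Lipschitz, it is also at most $\tau^2\rho\sqrt d/2$. To finish, take $f=\nabla_v\ell$ and $f=\nabla_u\nabla_v\ell$, and use Eqs.~\eqref{eq:p1} and \eqref{eq:cov}.
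\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex:shell}]
Write $\ell=-|\theta|^2/2+g$. On the support of $g$ we have $|\theta|\ge1$. There the first three derivatives of $\theta\mapsto|\theta|$ have universally bounded operator norms, which gives \textbf{A3}--\textbf{A4}. Since $|g|\le1$, we have $\pi\ge e^{-2}\cN(0,I)$. By the central limit theorem, the set
\[
\mathcal A=\big\{\theta:\ \big||\theta|-\sqrt d\big|<1,\ 1/2\le\theta_1\le1\big\}
\]
satisfies $\pi(\mathcal A)\ge c$ for large $d$.

Let $\ts\in\mathcal A$ and $t=\tau^2\le1$. We have $\mu_{\ts}\le e^2\,\cN\big(\frac{\ts}{1+t},\frac{t}{1+t}I\big)$. Under this normal distribution, $|\Theta|$ has variance at most $1$, and
\[
\E|\Theta|\le(\sqrt d+1)\Big(1-\frac{t}{(1+t)^2}\Big)^{1/2}\le(\sqrt d+1)(1-t/8).
\]
Since $t\sqrt d\to\infty$, Chebyshev's inequality shows that the $\mu_{\ts}$-mass of the support of $g$ tends to zero, uniformly on $\mathcal A$.

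Let $S_1$ be the first entry of $S^{(1)}_\tau(\ts)$. Eqs.~\eqref{eq:S} and \eqref{eq:p1} give $S_1=-\ts_1-tS_1+o(1)$, so $S_1=-\ts_1+o(1)$. By Eqs.~\eqref{eq:p1} and \eqref{eq:cov}, the first entry of $S^{(2)}_\tau(\ts)$ is $-1+o(1)$. The true values are $-\ts_1+\cos\ts_1$ and $-1-\sin\ts_1$, and both $\cos\ts_1$ and $\sin\ts_1$ exceed $0.4$ on $\mathcal A$.
\end{proof}

\section{Proofs for the Monte Carlo estimators}

\subsection{Upper bounds (Theorem \ref{thm:mc})}

\begin{proof}
We use the median device of \cite{NY}. If each of $K$ independent variables lies in a given interval with probability at least $3/4$, then by Hoeffding's inequality their median lies outside it with probability at most $e^{-K/8}\le e^{-4\lambda}$. Below we discard at most $10d^2$ events, each of probability at most $2e^{-4\lambda}$. Their total probability is at most $20d^2(\delta/2d)^4\le\delta$. Put $\eta=\beta\tau^2$, so that $\eta\sqrt{d\lambda}\le1/13$, and note that $\lambda\ge1$.

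\emph{Step 1: the pilot gradient.} By Chebyshev's inequality, each average in the pilot step lies in $[\cL/2,3\cL/2]$ with probability at least $3/4$. After discarding $2d$ events, $|\widetilde\ell-\ell|\le1$ at all pilot points. Given $Y$, the function
\[
\psi(u)=\frac{\ell(Y+hu)-\ell(Y-hu)}{2h}-u^T\nabla\ell(Y)
\]
is odd and $\beta h$-Lipschitz on the unit ball. Concentration on the sphere \cite[Chapter 5]{Ver} gives $\mathbb P(|\psi(U_j)|>\beta hx)\le2e^{-cdx^2}$. After discarding $d$ more events, $|\psi(U_j)|\le C\beta h\sqrt{\lambda/d}$ for all $j$. Hence
\[
\tau|b-\nabla\ell(Y)|\le\tau\sqrt d\,\big(h^{-1}+C\beta h\sqrt{\lambda/d}\big)=1+C\eta\sqrt{d\lambda}\le C.
\]

In case (P) we must also pass from $Y$ to $m$. By \textbf{A3}, for every real $x$ and basis vector $e_i$,
\[
1=\int\pi(\theta+xe_i)\,d\theta\ge e^{-\beta x^2/2}\,\E\, e^{x\nabla_i\ell(\ts)}.
\]
By Chernoff's bound, after discarding $2d$ events we have $|\nabla\ell(\ts)|_\infty\le C\sqrt{\beta\lambda}$ and $|Z|_\infty\le C\sqrt\lambda$. Then $|\nabla\ell(Y)|\le|\nabla\ell(\ts)|+\beta\tau|Z|\le C\sqrt{\beta d\lambda}$, and so
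\[
\tau|\nabla\ell(m)-\nabla\ell(Y)|\le\eta\tau|b|\le C\eta\big(1+\sqrt{\eta d\lambda}\big)\le C.
\]
In both cases we have obtained
\begin{equation}\label{eq:pilot}
\tau|\nabla\ell(m)-b|\le C_0
\end{equation}
for a universal constant $C_0$.

\emph{Step 2: the weights.} Condition on $\ts$, $Y$ and the pilot step, and suppose that Eq.~\eqref{eq:pilot} holds. Let $X\sim\cN(0,I)$ be a fresh variable and put $F(x)=\ell(m+\tau x)-\tau b^Tx$. Then $|\nabla F(x)|\le C_0+\eta|x|$. The Maurey--Pisier inequality \cite{Pis} implies that
\[
\E\, e^{\Phi(X)-\E\Phi(X)}\le\E\, e^{(5/4)|\nabla\Phi(X)|^2}
\]
for every $C^1$ function $\Phi$ such that $\Phi(X)$ is integrable. We apply it to $\Phi=4F$. Since $80\eta^2\le1/(2d)$,
\[
\E\, e^{4(F(X)-\E F(X))}\le e^{40C_0^2}\,(1-80\eta^2)^{-d/2}\le C.
\]
By Jensen's inequality, $W=e^{F(X)}/\E e^{F(X)}$ therefore satisfies $\E W^4\le C$. Completing the square, with $y=m-\tau^2b$, gives
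\begin{equation}\label{eq:is}
\Ec_y[f]=\E[Wf(m+\tau X)].
\end{equation}

\emph{Step 3: the sampling error.} Up to a common factor, the importance weights are independent copies of $\widehat W=W\,\widehat\cL(m+\tau X)/\cL(m+\tau X)$. Let $\varphi$ be one of $1$, $X_i$, $X_j$ and $X_iX_j$. By \textbf{B1} and the Cauchy--Schwarz inequality,
\[
\E[\widehat W\varphi]=\E[W\varphi],\qquad|\E[W\varphi]|\le C,\qquad\E[\widehat W^2\varphi^2]\le C(1+\upsilon).
\]
With probability at least $3/4$, the sample averages of $\widehat W\varphi$ for these four functions are all within $C/\sqrt n$ of their expectations. For $n\ge C$, the average of $\widehat W$ is then at least $1/2$. The weighted mean of $X_i$ and the weighted covariance of $(X_i,X_j)$ are then within $C/\sqrt n$ of their exact values.

In terms of $X$, the two quantities in Eq.~\eqref{eq:S} are $b+\tau^{-1}\times\text{mean}$ and $\tau^{-2}(\text{covariance}-I)$. Taking medians and discarding $d+d^2$ events, we get
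\begin{equation}\label{eq:samp}
|\widehat R^{(k)}-S^{(k)}_\tau(y)|_\infty\le C\tau^{-k}n^{-1/2},\qquad k=1,2.
\end{equation}

\emph{Step 4: the approximation error.} Let $f$ be $\nabla_i\ell$ or $\nabla^2_{ij}\ell$, with Lipschitz constant $\Lambda=\beta$ or $\Lambda=\rho$. We claim that, after discarding one event for each $f$,
\begin{equation}\label{eq:approx}
|\Ec_y[f]-f(\ts)|\le C\Lambda\tau\sqrt\lambda.
\end{equation}
In case (P), we have $y=Y$, and the law of $\ts$ given $Y$ is $\mu_Y$. The claim is then (F2).

In case (G), the vector $\ts-Y=(1-a)(\ts-\theta_0)-\tau\sqrt aZ$ is centered, has covariance $\tau^2I$, and is uncorrelated with $Y$. The law of $\ts$ given $Y$ is therefore $\cN(Y,\tau^2I)$. By (F2), after discarding one event, $|f(\ts)-P_{\tau^2}f(Y)|\le C\Lambda\tau\sqrt\lambda$. Since $m=Y$, Eq.~\eqref{eq:is}, the Cauchy--Schwarz inequality and (F1) give
\[
|\Ec_y[f]-P_{\tau^2}f(Y)|\le\|W\|_2\,\Lambda\tau\le C\Lambda\tau.
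\]
This proves Eq.~\eqref{eq:approx}. Combining it with Eqs.~\eqref{eq:p1}, \eqref{eq:cov} and \eqref{eq:samp} gives the two error bounds.

Finally, the stated choices of $\tau$ and $n$ make the error at most $\eps$. For $k=1$ they give $n\le C(\lambda\eps^{-4}+\sqrt{d\lambda}\,\eps^{-2})\le C(d+\lambda\eps^{-4})$. For $k=2$ they give $n\le C(\lambda^2\eps^{-6}+d\lambda\eps^{-2})$.
\end{proof}

\subsection{Lower bounds (Theorem \ref{thm:lower})}

Let $\ell_0=-|\theta|^2/4$. Given $\ts$, the chain rule shows that the Kullback--Leibler divergence of the law of a run under $\ell_0$, relative to its law under $\ell_0+g$, equals $\frac12\E_0\sum_jg(\theta^j)^2$. Here the $\theta^j$ are the evaluation points and $\E_0$ is the expectation under $\ell_0$.

\begin{proof}[Proof of part (i)]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. For $\mathbf i\in\{1,\dots,d\}^k$, put
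\[
g_{\mathbf i}(\theta)=3\eps\,\theta_{i_1}\cdots\theta_{i_k}\,\chi(|\theta|^2/h^2).
\]
By scaling, $|\nabla^jg_{\mathbf i}|_\op\le C_1\eps h^{k-j}$ for $j\le3$, with $C_1$ universal. Take $h=2C_1\eps$. For small $\eps$, both $e^{\ell_0}$ and $e^{\ell_0+g_{\mathbf i}}$ belong to $\mathcal C_k$.

We have $|\nabla^kg_{\mathbf i}(0)|_\infty\ge3\eps$, so the two laws of a run are at total variation distance at least $0.8$. By Pinsker's inequality, their divergence is at least $1$. Summing over $\mathbf i$, and using $\sum_{\mathbf i}g_{\mathbf i}^2\le9\eps^2h^{2k}$, gives $d^k\le\frac92N\eps^2h^{2k}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{The term $\eps^{-2k-2}$.} Let $h=200\eps$, $A=100\eps h^k$ and $\ell_1=\ell_0+A\sin(\theta_1/h)$. For small $\eps$ we have $e^{\ell_1}\in\mathcal C_k$. The $k$-th derivatives of $\ell_0$ and $\ell_1$ in the first coordinate differ at $\ts$ by more than $2\eps$, unless $|\sin^{(k)}(\ts_1/h)|\le1/50$. Under $\ell_0$, the variable $\ts_1$ is normal with variance $1$ or $2$. As $h\to0$, the phase of $\ts_1/h$ becomes uniform, so this exception has probability less than $0.1$ for small $\eps$.

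The event $|\widehat R-\nabla^k\ell_1(\ts)|_\infty\le\eps$ thus has probability at least $0.9$ under $\ell_1$ and at most $0.2$ under $\ell_0$. The logarithms of the two densities of $\ts$ differ by at most $2A$. Pinsker's inequality gives $0.98\le2A+NA^2/2$, and hence $N\ge c\,\eps^{-2k-2}$.

\emph{The term involving $d$.} We construct a family $\ell_\xi=\ell_0+\xi^T\varphi(\theta)$ indexed by $\xi\in\R^J$, a set $\mathcal K\subset\R^J$ and a scale $s$. Let $C_2$ be a large universal constant, chosen below.

For $k=1$, take $J=d$, $s=1$, $\ell_\xi=\ell_0+\xi^T\theta$ and $\mathcal K=\{|\xi|^2\le2d\}$. The normalized likelihood is $\cN(2\xi,2I)$, whose density is at most $2^{d/2}e^{|\xi|^2}$ times that of $\cN(0,4I)$.

For $k=2$, take $s=C_2\eps$ and $B=\min\{d,\lfloor c_2/s^2\rfloor\}$, which is at least $1$ for small $\eps$. Let $\ell_\xi=\ell_0+\frac12\theta^T\Xi\theta$, where $\Xi$ is symmetric and block diagonal, with $\lfloor d/B\rfloor$ blocks of size $B$ and zeros elsewhere. The entries of the blocks on and above the diagonal are the coordinates of $s\xi$, so that $J\ge dB/4$. When $\xi$ is standard normal, each block has expected operator norm at most $Cs\sqrt B$ \cite[Chapter 4]{Ver}. We fix the universal constant $c_2$ so that this is at most $1/8$. Each block then has norm at most $1/4$ with probability at least $1/2$. Let $\mathcal K=\{|\Xi|_\op\le1/4\}$. On $\mathcal K$, the normalized likelihood is a centered normal distribution with precision between $I/4$ and $3I/4$. Its density is at most $3^{d/2}$ times that of $\cN(0,4I)$.

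We also have $\cN(0,I)\le2^d\cN(0,4I)$ and $d\le4J$. For both values of $k$ and both laws of $\ts$, the following therefore hold, with a universal constant $C_3$ that does not depend on $C_2$.
\begin{itemize}
\item The set $\mathcal K$ has standard normal probability at least $2^{-J}$.
\item For $\xi\in\mathcal K$, we have $e^{\ell_\xi}\in\mathcal C_k$, and the law of $\ts$ is at most $C_3^J\cN(0,4I)$.
\item The output and $\ts$ determine a vector $\widehat\xi$ such that $|\widehat\xi-\xi|_\infty\le\eps/s\le1/C_2$ whenever the procedure succeeds. For $k=1$ this uses $\eps\le1/C_2$.
\end{itemize}
Now run the procedure on $\ell_\xi$, where $\xi\sim\cN(0,I)$ and $\ts\sim\cN(0,4I)$ are independent. The three properties give
\[
\mathbb P\big(|\widehat\xi-\xi|\le\sqrt J/C_2\big)\ge0.9\,(2C_3)^{-J}.
\]
Suppose that $N\le J/2$. The likelihood of the run depends on $\xi$ only through the products $\xi^T\varphi(\theta^j)$. Conditionally on the run, the projection of $\xi$ onto the orthogonal complement of the vectors $\varphi(\theta^j)$ is therefore standard normal, in some dimension $J'\ge J/2$. Bounding its density by the maximum, it falls in a given ball of radius $\sqrt J/C_2$ with probability at most
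\[
\Big(\frac{eJ}{C_2^2J'}\Big)^{J'/2}\le\Big(\frac{2e}{C_2^2}\Big)^{J/4}.
\]
For $C_2$ large enough, this contradicts the previous display. Hence $N>J/2$.

We have shown that $N\ge d/2$ for $k=1$, and that $N\ge c\min\{d^2,d\eps^{-2}\}$ for $k=2$. If the minimum is $d^2$, then $d\le\eps^{-2}$ and $d\eps^{-2}\le\eps^{-6}$, a case covered by the first part of the proof.
\end{proof}

\end{document}
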